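# No Right Price: What an Alignment Weight Can Repair, and What It Erases

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a tuned alignment weight make a distribution test learn what InfoNCE learns? Zhao et al. (2026) show that shared Gaussianization (SG) prefers per-view nuisance and that a large enough alignment price removes this preference. We prove that on imbalanced data the repair can fail at every price, because a price that removes style from a frequent class also merges rare ones. We construct content–style models on which no objective of the form "alignment plus kernel uniformity" has a minimizer that both discards style and keeps the content. This holds for every positive-definite zonal kernel, alignment cost, weight and dimension: every such encoder is Pareto-dominated. The obstruction begins at a sharp threshold. If the two views disagree on the label with conditional probability at most $\varepsilon$, the largest class imbalance that tuning can always handle lies between $1/\varepsilon-1$ and $1/\varepsilon+2$. Priced SG and LeJEPA also fail at every weight. On the same models, at low temperature and in large enough dimension, every InfoNCE minimizer recovers the content exactly, even with one negative. So does a reweighted centroid test that keeps SG's target.

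## 1 Introduction

Distribution-matching methods combine a term that aligns two views with a test of the embedding distribution. Zhao et al. (2026) compare such objectives with InfoNCE. Their loss $\mathcal J$ has InfoNCE's ideal solution, but elsewhere it can be lowered by encoding per-view style. They add a price $\alpha$ on misalignment and prove two things. A price above the *gain* of a nuisance channel rejects that channel locally (condition (A)). A priced kernel test with a dominating spectrum bounds the InfoNCE excess linearly (condition (U)).

These results suggest a stronger one: with a good kernel and a tuned price, the minimizers should discard style and keep content whenever InfoNCE's do. We show that this is false for the whole class of objectives.

A kernel test is quadratic in the embedding law, so its reward for spreading a set of mass $w$ is of order $w^2$. The alignment cost is linear in $w$. A class of mass $p$ therefore takes in style unless the price is of order $p$. A family of mass $w$, whose labels the augmentations confuse at rate $\delta$, collapses once the price exceeds order $w/\delta$. We show that no choice of kernel, cost or geometry reconciles these requirements. Our contributions are the following.

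- **A resolution limit** (Section 4). In any finite content–style model, every minimizer collapses all families below an explicit mass. For style-free minimizers this mass does not depend on the price (Theorem 1).
- **No kernel and no price** (Section 5). One model defeats all kernel objectives at once (Theorem 2). The critical imbalance is $1/\varepsilon$ up to an additive constant (Theorem 3). SG$_\alpha$ and LeJEPA either collapse every rare family or keep a fixed amount of style (Theorem 4).
- **Objectives that escape** (Section 6). InfoNCE recovers the content of these models with any number of negatives. So does a test of the centroid in which misalignment enters multiplicatively (Theorem 5).

## 2 Related Work

**Contrastive and kernel objectives.** Wang and Isola (2020) replace InfoNCE by an alignment term and a Gaussian-kernel uniformity term. Koromilas et al. (2024) show that a broad class of kernel losses has the same ideal solution, and Garrido et al. (2023) relate covariance criteria to contrastive ones. Zhao et al. (2026) add quantitative certificates and a local analysis of nuisance. We compare global minimizers on a fixed data distribution, and allow the kernel and the weight to be chosen with full knowledge of it.

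**Imbalance and nuisance.** Assran et al. (2023) identify a preference for balanced clusters in self-supervised losses. Xu (2026) constructs examples in which global minimizers of Gaussian-regularized objectives must split a scene, and arXiv:2612.26987 gives global counterexamples for scalar JEPA and LeJEPA encoders. Those counterexamples concern particular objectives. Ours covers all kernels and alignment costs, has a matching positive result, and separates these objectives from InfoNCE. Awasthi et al. (2022) show that InfoNCE minimizers are constant on classes when the views always share a label. We borrow their device of collapsing a class to a random point, and their convex program over Gram matrices. The reduction to class means by Jensen's inequality goes back to Arora et al. (2019).

**Community detection.** Modularity merges small communities (Fortunato and Barthélemy, 2007), and tuning its resolution can trade such mergers for splits of large communities (Lancichinetti and Fortunato, 2011). This is the closest earlier idea. Modularity corresponds to a kernel and a cost that only detect whether two embeddings coincide. In our setting both have arbitrary shape, labels can separate by any distance, and each class interacts with all the others.

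## 3 Setting

Let $d\ge2$, and let $\sigma$ be the uniform law on $\mathbb S^{d-1}$.

**Content–style models.** Two views carry labels $(Y,Y')$ from a finite set $\mathcal Y$, with symmetric joint law $\omega_{yz}$ and marginal $p_y>0$. Each view also carries an independent style, uniform on $[0,1]$. An encoder is any measurable map from label and style to $\mathbb S^{d-1}$. Equivalently, it is an arbitrary collection of laws $\nu_y$ on the sphere. Write $U,V$ for the embedded views, and set
$$q=\sum_yp_y\nu_y,\qquad m_y=\int u\,d\nu_y(u),\qquad \Delta=\tfrac12(1-\mathbb E\,U^\top V).$$
The mean cosine between two independent views of label $y$ is $\|m_y\|^2$.

An encoder is *style-free* if every $\nu_y$ is a point mass, and *faithful* if these points are also distinct. It *collapses* $S\subset\mathcal Y$ if all $\nu_y$ with $y\in S$ equal one point mass.

**Kernel objectives.** Let $P_\ell$ be the Gegenbauer polynomials, with $P_\ell(1)=1$. A continuous positive-definite zonal kernel has the form $K(u^\top v)$ with $K=\sum_\ell\hat K_\ell P_\ell$, $\hat K_\ell\ge0$ and $\sum_\ell\hat K_\ell<\infty$ (Schoenberg, 1942). Its uniformity test is
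$$\mathrm{MMD}_K^2(q,\sigma)=\iint K\,dq\,dq-\hat K_0=\sum_{\ell\ge1}\hat K_\ell\,e_\ell(q),\qquad e_\ell(q)=\iint P_\ell(u^\top v)\,dq\,dq\ge0 .$$
An *alignment cost* is a continuous $b$ with $b(1)=0$ and $b>0$ on $[-1,1)$. A *kernel objective* is
$$\mathbb E\,b(U^\top V)+\mathrm{MMD}_K^2(q,\sigma).\tag{1}$$
The weight is part of $b$. The linear price $\alpha\Delta$ is the case $b(t)=\alpha(1-t)/2$. Minimizers exist by weak compactness.

**Families.** A set $S\subset\mathcal Y$ of mass $w$ is a *$\delta$-family* if

- $\omega_{yz}\ge\delta\,p_yp_z/w$ for all $y,z\in S$, and
- for each $z\notin S$, the ratio $\omega_{yz}/p_y$ is the same for all $y\in S$.

For example, the second label may be redrawn within its family with probability $\delta$, and from the whole population with some other probability.

**The head–tail model.** Fix $p,\delta\in(0,1)$, $n\ge1$ and $k\ge2$. One label $0$, the *head*, has mass $p$ and is always shared by the two views. The *tail* consists of $n$ families of mass $w=(1-p)/n$, each with $k$ equally likely labels. In the tail, $Y'$ is redrawn uniformly from the family of $Y$ with probability $\delta$, and equals $Y$ otherwise. We call the head and the families *blocks*. If an encoder collapses all families, any predictor of the label from the embedding has error at least $(1-p)(1-1/k)$.

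## 4 A Resolution Limit for Priced Tests

The gain of the isotropic channel bounds the price from below, and the survival of a family bounds it from above. Proofs not given in the text are in Appendix A.

### 4.1 The Cost of Collapsing a Family

Let $D(t)=K(1)-K(t)\ge0$.

**Lemma 1 (Collapse).** *Let $S$ be a $\delta$-family of mass $w$, and let $X,X'$ be independent with law $q_S=\sum_{y\in S}p_y\nu_y/w$. Collapse $S$ to the point $X$. In expectation over $X$, the squared MMD rises by $w^2\,\mathbb E D(X^\top X')$, and the alignment term falls by at least $\delta w\,\mathbb E\,b(X^\top X')$.*

*Proof.* Let $\phi$ be a feature map of $K$. The mean embedding changes by $w(\phi(X)-\mathbb E\phi(X))$, which has mean zero and expected squared norm $w^2\,\mathbb ED(X^\top X')$. Pairs with both labels in $S$ cost at least $\delta w\,\mathbb E\,b(X^\top X')$ before the move and nothing after it. For $z\notin S$, the measure $\sum_{y\in S}\omega_{yz}\nu_y$ is a multiple of $q_S$, so all other pairs keep their expected cost. $\square$

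### 4.2 Eliminating the Price

Suppose that $K'(1):=\sum_\ell\hat K_\ell P_\ell'(1)$ is positive and finite. The numbers $\theta_\ell=\hat K_\ell P'_\ell(1)/K'(1)$ sum to one, and the even degrees carry the share
$$\theta_{\rm ev}=\tfrac12\big(1-K'(-1)/K'(1)\big).$$

**Theorem 1 (Resolution limit).** *In any content–style model and for any $\alpha>0$, a minimizer of $\alpha\Delta+\mathrm{MMD}_K^2$ collapses every $\delta$-family of mass $w<\delta\sum_\ell\theta_\ell\,e_\ell(q)$. In particular:*

*(i) A style-free minimizer collapses every $\delta$-family with*
$$w<\delta\,\theta_{\rm ev}\Big(\sum_yp_y^2-\frac1d\Big).$$

*(ii) If a minimizer does not collapse some $\delta$-family of mass $w$, and $\theta_2>0$, then*
$$\sum_yp_y^2\,\|m_y\|^4\le\frac1d+\frac{w}{\delta\,\theta_2}.$$

*Proof sketch.* Minimality along the heat channel gives $\alpha\ge2K'(1)\sum_\ell\theta_\ell e_\ell(q)$. By Lemma 1, a surviving family forces $\alpha\le2K'(1)w/\delta$. In high dimension, the other labels cannot cancel the even harmonics of a frequent label.

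For the Gaussian kernel $e^{-\gamma\|u-v\|^2}$ we have $\theta_{\rm ev}=\frac12(1-e^{-4\gamma})$, which exceeds $0.43$ for all $\gamma\ge\frac12$. Narrowing the kernel, as condition (U) requires, therefore does not remove the limit.

Part (ii) describes the alternative. The Gaussian kernel has $\theta_2\ge2\gamma e^{-2\gamma}$ in every dimension. So for fixed $\gamma$, as $w/\delta\to0$ and $d\to\infty$, keeping one rare family drives the pair cosine of every frequent label to zero.

## 5 No Kernel and No Price

### 5.1 One Model Against All Kernel Objectives

Theorem 1 leaves room for unusual kernels, nonlinear prices and small dimensions. With a majority label, none of these helps.

**Theorem 2 (No kernel objective is faithful).** *Consider a head–tail model with $p>\frac12$. The following hold for every $d\ge2$, every kernel $K$ and every alignment cost $b$.*

*(i) If $w<\delta(2p-1)$, every style-free minimizer of (1) collapses all families.*

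*(ii) If $w\le\delta(2p-1)/3$, then for every style-free encoder that does not collapse all families there is an encoder with a strictly smaller alignment term and no larger MMD. If $K(t)<K(1)$ for all $t<1$, the MMD is strictly smaller too.*

*Proof sketch.* Collapse a family, and give the head a rotated copy of that family's configuration as style. Both moves involve the same angles, so the shapes of $K$ and $b$ cancel from the comparison. The product formula for Gegenbauer polynomials bounds the effect of the tail, wherever it lies.

Thus a style-free minimizer takes at most $n+1$ values, however large $k$ is. Part (ii) extends this to every objective that increases in both terms. It covers the loss of Wang and Isola (2020) with any exponent, bandwidth and weight, as well as nonlinear prices such as $\alpha\Delta^2$.

### 5.2 The Critical Imbalance

Define the *noise* of a model as $\max_y\Pr(Y'\ne y\mid Y=y)$, and its *imbalance* as $\Lambda=p_{\max}/p_{\min}$.

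**Theorem 3 (Critical imbalance).** *Let $0<\varepsilon<\frac12$.*

*(i) Suppose a model has noise at most $\varepsilon$ and imbalance $\Lambda<1/\varepsilon-1$, and let $d\ge|\mathcal Y|$. For $K(t)=t^2$, and for every sufficiently narrow Gaussian kernel, there is a nonempty open interval of prices $\alpha$ at which all minimizers of $\alpha\Delta+\mathrm{MMD}^2_K$ are faithful.*

*(ii) For every $\Lambda>1/\varepsilon+2$ there is a three-label model with noise $\varepsilon$ and imbalance $\Lambda$ on which no kernel objective, in any dimension, has a faithful minimizer.*

A Gaussian kernel with a linear price is therefore optimal among all kernel objectives, up to an additive $3$ in the imbalance that it tolerates.

### 5.3 Shared Gaussianization and LeJEPA

Neither objective has the form (1). SG tests the centroid $C=\frac12(U+V)$ through
$$\mathcal J=\mathbb E_{a\sim\sigma,\,t\sim\mathcal N(0,1)}\big|\mathbb E\,e^{itR\,a^\top C}-e^{-t^2/2}\big|^2,$$
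where $R\sim\chi_d$ is independent, and SG$_\alpha$ minimizes $\mathcal J+\alpha\Delta$.

LeJEPA (Balestriero and LeCun, 2025) uses square-integrable embeddings $X_1,X_2\in\mathbb R^d$ and minimizes $(1-\lambda)I+\lambda\,\mathrm{SIGReg}$. Here $I$ is a positive multiple of $\mathbb E\|X_1-X_2\|^2$, and SIGReg is the same statistic with $X_1$ in place of $RC$. We allow either its population value or its expected plug-in value on batches of size $B\ge16$, with or without the factor $B$.

**Theorem 4 (Every weight fails).** *Consider a head–tail model with $p\ge0.9$ and $w\le\delta/100$.*

*(i) For $d\ge16$ and every $\alpha\ge0$, each minimizer of $\mathcal J+\alpha\Delta$ either collapses all families or has head pair cosine $\|m_0\|^2<0.96$.*

*(ii) For every $d$ and every $\lambda\in(0,1)$, each minimizer of LeJEPA either collapses all families or has $\operatorname{tr}\operatorname{Cov}(\nu_0)>0.18\,d$.*

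All variation within the head is style. In (ii) it amounts to more than $18\%$ of the variance of the Gaussian target.

## 6 Objectives That Escape

Write $\mathcal L_{\beta,N}$ for InfoNCE with $N$ independent negatives $W_i\sim q$, and $\mathcal L_{\beta,\infty}$ for its population form:
$$\mathcal L_{\beta,N}=\mathbb E\log\Big(1+\sum_{i=1}^Ne^{\beta(U^\top W_i-U^\top V)}\Big),\qquad \mathcal L_{\beta,\infty}=\mathbb E\log\mathbb E_{W\sim q}\,e^{\beta(U^\top W-U^\top V)} .$$
Let $Q=1-\|C\|^2$, let $(C',Q')$ be an independent copy of $(C,Q)$, and put $\kappa_d(\beta)=\int e^{\beta u_1}d\sigma(u)$. Define the *tilted centroid test*
$$\mathcal T_\beta=\mathbb E\exp\big(\beta\,C^\top C'+2\beta(Q+Q')\big)-\kappa_d(\beta).$$
Misalignment now multiplies the repulsion that a pair feels. Its effective price is high in crowded regions and low in sparse ones.

**Proposition 1 (Target and certificate).** *Like SG$_\alpha$, the loss $\mathcal T_\beta$ is a squared mean-embedding distance of the centroid plus an alignment term. It is nonnegative and vanishes exactly when $U=V\sim\sigma$. Under equal marginals, the population InfoNCE excess over that law is at most $c_{d,\beta}\,\mathcal T_\beta$ for a finite constant $c_{d,\beta}$.*

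**Theorem 5 (Exact recovery).** *Consider any head–tail model, and let $d\ge1+nk$.*

*(i) If $(1-\delta)\beta\ge1+2\log(1/w)$, then for every $N\in\{1,2,\dots,\infty\}$ the minimizer of $\mathcal L_{\beta,N}$ is faithful and unique up to orthogonal maps.*

*(ii) If $(1-2\delta)\beta\ge1+2\log(1/w)$, the same holds for $\mathcal T_\beta$.*

*(iii) In (i), if $N=\infty$ and $k\ge2\beta e^\beta$, distinct labels of one family have cosine at most $(1+\log(1/w))/((1-\delta)\beta)$.*

*Proof sketch.* Each objective is bounded below by a convex function of the Gram matrix of the means $m_y$. Its minimizer has unit diagonal, so the bound is attained, and only by style-free encoders. If the families were collapsed, moving toward the identity matrix would lower the objective.

**An example.** Take $p=0.7$, $n=12$, $k=10$ and $\delta=0.2$, which gives 121 labels. At $d=128$ and temperature $1/\beta=0.07$, InfoNCE and $\mathcal T_\beta$ recover the label exactly. Every style-free minimizer of every kernel objective has label error at least $27\%$. By Theorem 2(ii), some other encoder beats InfoNCE's minimizer on both the alignment and the uniformity metric of Wang and Isola.

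For Gaussian kernels the gap can be almost total, and no majority label is needed.

**Corollary 1 (Separation without a dominant label).** *For every $\zeta\in(0,\frac12)$ and $\delta\in(0,1)$ there is a head–tail model with all $p_y\le\zeta$ such that the following holds for all $d\ge|\mathcal Y|$. InfoNCE minimizers are faithful at all sufficiently low temperatures. For every Gaussian kernel with $\gamma\ge\frac12$ and every $\alpha>0$, every style-free minimizer of $\alpha\Delta+\mathrm{MMD}_K^2$ has label error at least $1-2\zeta$.*

*Proof.* Take $p=\zeta$, $k\ge1/\zeta$, and $n$ so large that $w<\delta\zeta^2/5$. Then $d>n>2/\zeta^2$, so the threshold in Theorem 1(i) exceeds $0.43\,\delta\zeta^2/2>w$. All families collapse, and the error is at least $(1-\zeta)^2$. Theorem 5 gives the claim for InfoNCE. $\square$

## 7 Discussion

Conditions (A) and (U) cannot be strengthened to a guarantee of content recovery. This is consistent with the certificates of Zhao et al., which compare an encoder with the aligned, uniform law. A finite content model cannot attain that law.

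Two practical consequences follow. First, checking that the price exceeds the gain is only half of a test, since a price $\alpha$ erases every $\delta$-family lighter than $\delta\alpha/(2K'(1))$. Second, InfoNCE's advantage on these models does not come from having many negatives. One negative suffices, and so does a quadratic test of the centroid.

**Limitations and next steps.** The results concern global minimizers over unconstrained encoders, and we report no experiments. Theorems 2 and 4 use a majority label. Theorem 1 removes this assumption for the linear price and kernels with a substantial even part, and we do not know whether it can be removed for all kernels. Theorem 5 needs one dimension per label and makes no claim about other models. Non-quadratic regularizers, such as log-determinants, lie outside the lower bounds.

## Appendix A: Proofs

### A.1 Preliminaries

We use the following standard facts; see Dai and Xu (2013) for the first three.

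**(F1)** $P_\ell(u^\top v)$ is positive definite. On $[-1,1]$, $|P_\ell|\le1$ and $|P_\ell'|\le P'_\ell(1)=\ell(\ell+d-2)/(d-1)$. Hence $D(t)\le K'(1)(1-t)$.

**(F2)** If $Z$ is uniform on $\{z\in\mathbb S^{d-1}:z^\top x=t\}$, then $\mathbb E P_\ell(Z^\top v)=P_\ell(t)P_\ell(x^\top v)$.

**(F3)** The spherical heat flow at time $\vartheta$ multiplies degree-$\ell$ harmonics by $e^{-\ell(\ell+d-2)\vartheta}$.

**(F4)** For $a\sim\sigma$ and $s=a_1^2$, we have $\mathbb Es=1/d$ and $\mathbb Es^2=3/(d(d+2))$. For $R\sim\chi_d$,
$$\mathbb ER^2=d,\qquad\mathbb ER^3=(d+1)\mathbb ER,\qquad\mathbb ER^4=d(d+2),\qquad(\mathbb ER)^2\ge d-\tfrac12 .$$
For the last inequality, note that $(\mathbb ER)^2/(d-\frac12)$ tends to $1$ and is multiplied by $1-1/(2d^3+3d^2)$ when $d$ increases by $2$.

### A.2 Proof of Theorem 1

Apply the heat flow to every $\nu_y$. By (F3), $\Delta$ rises by $\frac12(1-e^{-2(d-1)\vartheta})\,\mathbb EU^\top V\le(d-1)\vartheta$. Minimality gives
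$$\alpha(d-1)\vartheta\ge\sum_{\ell\ge1}\hat K_\ell\big(1-e^{-2\ell(\ell+d-2)\vartheta}\big)e_\ell(q).$$
Divide by $(d-1)\vartheta$ and let $\vartheta\downarrow0$. Fatou's lemma and (F1) give $\alpha\ge2K'(1)\sum_\ell\theta_\ell e_\ell(q)$.

If a $\delta$-family is not collapsed, then $\mathbb E(1-X^\top X')>0$ in Lemma 1. By that lemma and (F1), collapsing it changes the objective in expectation by at most
$$w\big(wK'(1)-\delta\alpha/2\big)\,\mathbb E(1-X^\top X').$$
Minimality forces $w\ge\delta\alpha/(2K'(1))\ge\delta\sum_\ell\theta_\ell e_\ell(q)$, which is the first claim.

*(i)* For $t\in[0,1]$ there are $d$ unit vectors in $\mathbb R^d$ with all pairwise inner products $t$. Positive definiteness gives $d+d(d-1)P_\ell(t)\ge0$. For even $\ell$ it follows that $P_\ell\ge-1/(d-1)$ on all of $[-1,1]$. Put $\chi=\sum_yp_y^2$; we may assume $\chi>1/d$. For a style-free encoder and even $\ell$,
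$$e_\ell(q)\ge\chi-\frac{1-\chi}{d-1}=\frac{d\chi-1}{d-1}\ge\chi-\frac1d .$$
The odd degrees contribute nonnegatively, and (i) follows.

*(ii)* We have $P_2(t)=(dt^2-1)/(d-1)$ and $0\le e_2(q)\le w/(\delta\theta_2)$. Hence
$$\sum_yp_y^2\|m_y\|^4\le\iint(u^\top v)^2dq\,dq=\frac1d+\frac{d-1}d\,e_2(q)\le\frac1d+\frac w{\delta\theta_2},$$
where the first step is Jensen's inequality on pairs with equal labels. $\square$

For the Gaussian kernel $K(t)=e^{2\gamma(t-1)}$, every Taylor term is positive definite. The quadratic term alone gives $\hat K_2P_2'(1)\ge K''(0)$, so $\theta_2\ge2\gamma e^{-2\gamma}$.

### A.3 Proof of Theorem 2

Take a style-free encoder with head at $x_0$, and a family at points $x_1,\dots,x_k$ that are not all equal. Put $\eta=2p-1$ and
$$D_i=\frac1k\sum_jD(x_i^\top x_j),\qquad b_i=\frac1k\sum_jb(x_i^\top x_j).$$
Let $\bar D$ and $\bar b$ be their averages over $i$. Then $\bar b>0$.

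**The merge.** By Lemma 1, collapsing the family to a suitable $x_j$ raises the squared MMD by at most $w^2\bar D$. It lowers the alignment term by exactly $\delta w\bar b$, because no positive pair leaves the family.

**The split.** Fix $i$ and $t\in[0,1]$. Let $O$ be uniform among the orthogonal maps with $Ox_i=x_0$, and replace the law of the head by
$$(1-t)\,\delta_{x_0}+\frac tk\sum_j\delta_{Ox_j}.$$
For every $O$, the alignment term rises by
$$p\big(2t(1-t)b_i+t^2\bar b\big),\tag{2}$$
and the head–head part of $\iint K\,dq\,dq$ falls by $p^2(2t(1-t)D_i+t^2\bar D)$. For any unit vector $v$, (F2) gives
$$\mathbb E_OK\big((Ox_j)^\top v\big)-K(x_0^\top v)=-\sum_\ell\hat K_\ell\big(1-P_\ell(x_i^\top x_j)\big)P_\ell(x_0^\top v)\le D(x_i^\top x_j).$$
So the head–tail part rises in expectation by at most $2p(1-p)tD_i$, whatever the law of the tail. For some $O$, the squared MMD therefore changes by at most
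$$-2pt\,D_i\,(\eta-pt).\tag{3}$$

*(i)* Suppose the encoder is a minimizer. Letting $t\downarrow0$ in (2) and (3) gives $b_i\ge\eta D_i$ for every $i$, hence $\bar b\ge\eta\bar D$. The merge gives $w\bar D\ge\delta\bar b$. Together these give $w\bar b\ge\delta\eta\,\bar b$, which contradicts $w<\delta\eta$.

*(ii)* If $\bar D=0$, the merge alone suffices. This case cannot occur when $K(t)<K(1)$ for all $t<1$.

Let $\bar D>0$. With a feature map $\phi$ of $K$,
$$2D_i-\bar D=\Big\|\phi(x_i)-\frac1k\sum_j\phi(x_j)\Big\|^2\ge0 .$$
Choose $i$ with $b_i/D_i\le\bar b/\bar D$, and set $\tau=w^2/(p\eta)$ and $t=\tau\bar D/D_i\le2\tau$. Since $w\le\eta/3$ and $\eta\le p$, we have $\tau\le\frac19$ and $pt\le\frac29\eta$.

Merge, and then split using the original points $x_j$. By (3), the squared MMD changes by at most
$$w^2\bar D-2p\tau\bar D\cdot\tfrac79\eta=-\tfrac59w^2\bar D<0 .$$
By (2) and $w\le\delta\eta/3$, the alignment term changes by at most
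$$-\delta w\bar b+2p\tau(1+2\tau)\bar b\le\delta w\bar b\big(-1+\tfrac23\cdot\tfrac{11}9\big)<0.\qquad\square$$

### A.4 Proof of Theorem 3

Let $\mathcal G$ be the compact convex set of positive semidefinite matrices indexed by $\mathcal Y$ with diagonal entries at most $1$. The Gram matrix $G_{yz}=m_y^\top m_z$ of every encoder lies in $\mathcal G$.

**Lemma 2 (Gram relaxation).** *Let $d\ge|\mathcal Y|$. Suppose an objective satisfies $F\ge\tilde F(G)$ for a continuous $\tilde F$, with equality for style-free encoders. If every minimizer of $\tilde F$ on $\mathcal G$ has unit diagonal, then the minimizers of $F$ are exactly the style-free encoders whose Gram matrices minimize $\tilde F$.*

*Proof.* A minimizer of $\tilde F$ is the Gram matrix of unit vectors in $\mathbb R^d$, so $\min F=\min\tilde F$. Thus the Gram matrix of any minimizer of $F$ minimizes $\tilde F$. Finally, $\|m_y\|=1$ forces $\nu_y$ to be a point mass. $\square$

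*(i)* Both kernels are smooth and convex in $t$. Let $r_K=\max_{|t|\le1}(-tK'(t))$. It is zero for $t^2$, and at most $e^{-2\gamma}K'(1)$ for the Gaussian kernel. Since $\Lambda<(1-\varepsilon)/\varepsilon$, the interval
$$\frac{2K'(1)\,p_{\max}}{1-\varepsilon}<\alpha<\frac{2K'(1)\,p_{\min}-r_K}{\varepsilon}\tag{4}$$
is nonempty for $t^2$ and for all large $\gamma$. Fix $\alpha$ in it.

By Jensen's inequality, the objective is bounded below, up to a constant, by
$$\tilde F(G)=\sum_{y,z}p_yp_zK(G_{yz})-\frac\alpha2\sum_{y,z}\omega_{yz}G_{yz},$$
with equality for style-free encoders. The derivative in $G_{yy}$ is at most $p_y(p_yK'(1)-\alpha(1-\varepsilon)/2)<0$. Raising a diagonal entry preserves semidefiniteness, so Lemma 2 applies and every minimizer is style-free.

Suppose a minimizer sends labels $y\ne z$ to the same point $x$. Then there are fewer than $d$ distinct code points, so some unit vector $e$ is orthogonal to all of them. Move $y$ and $z$ to $x\cos\vartheta\pm e\sin\vartheta$. This turns $G_{yz}$ into $\cos2\vartheta$, and multiplies $G_{yv}=G_{zv}$ by $\cos\vartheta$ for $v\ne y,z$. The objective changes by $A\vartheta^2+O(\vartheta^4)$, where, summing over $v\ne y,z$,
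$$A=-4p_yp_zK'(1)-(p_y+p_z)\sum_vp_vG_{yv}K'(G_{yv})+\frac\alpha2\Big(4\omega_{yz}+\sum_v(\omega_{yv}+\omega_{zv})G_{yv}\Big).$$
The last bracket is at most $2\varepsilon(p_y+p_z)$, and $2p_yp_z\ge p_{\min}(p_y+p_z)$. By (4),
$$A\le(p_y+p_z)\big(-2K'(1)p_{\min}+r_K+\alpha\varepsilon\big)<0,$$
a contradiction.

*(ii)* Take the head–tail model with $n=1$, $k=2$, $\delta=2\varepsilon$ and $w=2/(\Lambda+2)$. It has noise $\varepsilon$, imbalance $\Lambda$ and $p=1-w>\frac12$. The condition $w<\delta(2p-1)$ is equivalent to $\Lambda>1/\varepsilon+2$, so Theorem 2(i) applies. $\square$

### A.5 Proof of Theorem 4

*(i)* Work in $L^2(\sigma\otimes\mathcal N(0,1))$, with $\psi_c(a,t)=\mathbb E_Re^{itRa^\top c}$ and $g(t)=e^{-t^2/2}$. Then $\mathcal J=\|\mathbb E\psi_C-g\|^2$, and $\|\psi_c-\psi_{c'}\|\le\|c-c'\|$ by (F4).

Let $s$ be as in (F4), let $R,R'\sim\chi_d$, and let $C'$ have the law of the centroid, all independent. Gaussian integration gives
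$$\Phi(c):=\langle\mathbb E\psi_{C'}-g,\psi_c\rangle=\mathbb Ef(c)-h(c),$$
where
$$f(c)=e^{-\|z\|^2/2},\qquad z=\sqrt s\,(Rc-R'C'),\qquad h(c)=(2+\|c\|^2)^{-1/2}.$$
Put $r=\sqrt s\,R$, so that $\mathbb Er^2=1$. We have $\nabla f=-rzf$ and $\nabla^2f=r^2(zz^\top-I)f$. Differentiation under expectations is justified because $R$ has all moments.

**Step 1: if $\alpha\ge0.75$, all families collapse.** Let $\mathbb E_S$ denote expectation over the pairs of a family $S$. Let $m_S$ be the mean of $q_S$, and put $\Delta_S=\mathbb E_SQ$. Then $\Delta_S\ge\delta(1-\|m_S\|^2)/2$. Collapsing $S$ to $X\sim q_S$ changes $\mathcal J$ in expectation by
$$w\,\mathbb E_S\big[\Phi(U)+\Phi(V)-2\Phi(C)\big]+w^2\,\mathbb E\|\psi_X-\mathbb E_S\psi_C\|^2 .\tag{5}$$

Second derivatives of $\mathbb Ef$ in unit directions are at most $\sup_{u\ge0}(u-1)e^{-u/2}=2e^{-3/2}$. Also $\|U-C\|^2=Q$, and by convexity
$$h(C)-h(U)=(3-Q)^{-1/2}-3^{-1/2}\le(2^{-1/2}-3^{-1/2})Q .$$
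The same bound holds for $V$. So the bracket in (5) is at most $2(e^{-3/2}+2^{-1/2}-3^{-1/2})Q\le0.706\,Q$.

With $X$ independent of $C$, the last expectation in (5) is at most
$$\mathbb E\|X-C\|^2\le2(1-\|m_S\|^2)\le4\Delta_S/\delta .$$
Hence $\mathcal J+\alpha\Delta$ changes in expectation by at most $w\Delta_S(0.706+4w/\delta-\alpha)$. Since $4w/\delta\le0.04$, a minimizer has $\Delta_S=0$. Then $\|m_S\|=1$ and $S$ is collapsed.

**Step 2: if $\alpha<0.75$, the head keeps style.** From now on $(U,V)$ is a head pair, and $\Delta_0=\mathbb EQ=(1-\|m_0\|^2)/2$. Apply the heat flow to $\nu_0$ only. As in the proof of Theorem 3 of Zhao et al., a smooth function $F$ of the centroid then has drift
$$\mathcal AF=\tfrac14\operatorname{tr}\big((\Pi_U+\Pi_V)\nabla^2F(C)\big)-(d-1)\,C^\top\nabla F(C),\qquad\Pi_u=I-uu^\top .$$
At time zero, $\mathcal J$ has derivative $2p\,\mathbb E\mathcal A\Phi$, and $\Delta$ has derivative $p(d-1)(1-2\Delta_0)$. Minimality gives
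$$\alpha(1-2\Delta_0)\ge\frac{2}{d-1}\,\mathbb E[\mathcal Ah-\mathcal Af].\tag{6}$$

Since $\nabla h=-h^3c$ and $\nabla^2h\succeq-h^3I$,
$$\frac{2\mathcal Ah}{d-1}\ge(1-2Q)(3-Q)^{-3/2}\ge3^{-3/2}-2^{-1/2}Q\ge0.192-0.71\,Q .$$
Since $\operatorname{tr}(\Pi_u\nabla^2f)\le r^2(\|z\|^2-(d-1))f$,
$$-\frac{2\mathcal Af}{d-1}\ge T:=\Big(r^2-\frac{r^2\|z\|^2}{d-1}-2r\,z^\top C\Big)f .$$

*Condition on $C'$ coming from the tail.* We have $r^2-2rz^\top C\ge-\|z\|^2$ and $\|z\|^2f\le2/e$. Hence $\mathbb ET\ge-\frac2e\cdot\frac d{d-1}\ge-0.785$.

*Condition on $C'$ coming from the head.* Exchanging $(R,C)$ with $(R',C')$ shows that $\mathbb E[2r\,z^\top C\,f]=\mathbb E[\|z\|^2f]$. Using $1-\|z\|^2/2\le f\le1$,
$$\mathbb ET\ge1-\Big(\frac12+\frac1{d-1}\Big)\mathbb E[r^2\|z\|^2]-\mathbb E\|z\|^2 .$$
Here $\mathbb E\|C\|^2=1-\Delta_0$ and $\mathbb E\,C^\top C'=1-2\Delta_0$, so (F4) gives
$$\mathbb E\|z\|^2=2(1-\Delta_0)-\frac2d(\mathbb ER)^2(1-2\Delta_0)\le2\Delta_0+\frac1d,\qquad\mathbb E[r^2\|z\|^2]=\frac{3(d+1)}{d+2}\,\mathbb E\|z\|^2 .$$
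For $d\ge16$ this yields $\mathbb ET\ge1-2.7(2\Delta_0+\frac1{16})\ge0.831-5.4\Delta_0$.

Substituting into (6), with $p\ge0.9$ and $\alpha<0.75$,
$$0.75(1-2\Delta_0)\ge0.9\cdot0.831-0.1\cdot0.785+0.192-6.11\Delta_0\ge0.86-6.11\Delta_0 .$$
Thus $\Delta_0\ge0.11/4.61>0.02$, and $\|m_0\|^2<0.96$.

*(ii)* Let $\varphi(a,t)=\mathbb Ee^{ita^\top X_1}$. The expected plug-in statistic is $\|\varphi-g\|^2+(1-\|\varphi\|^2)/B$. Up to a positive factor and an additive constant, the objective is therefore
$$\frac\alpha4\,\mathbb E\|X_1-X_2\|^2+\|\varphi-\xi g\|^2,$$
with $\alpha>0$ and $\xi\in\{1,B/(B-1)\}$.

Collapse a family as in Lemma 1. Since $1-\cos u\le u^2/2$, the second term rises in expectation by at most $w^2\,\mathbb E\|X-X'\|^2/(2d)$. The first falls by at least $\frac\alpha4\delta w\,\mathbb E\|X-X'\|^2$. So if a minimizer leaves a family uncollapsed, then $\alpha d/2\le w/\delta\le0.01$.

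Now add independent $\mathcal N(0,\vartheta I)$ noise to every view. This multiplies $\varphi$ by $e^{-\vartheta t^2/2}$. Write $\|F\|_*^2=\mathbb E[t^2|F|^2]$, so that $\|g\|_*=3^{-3/4}$. Minimality at $\vartheta=0$ and the Cauchy–Schwarz inequality give
$$0.01\ge\frac{\alpha d}2\ge\|\varphi\|_*^2-\xi\|g\|_*\|\varphi\|_*\ge\|\varphi\|_*\big(\|\varphi\|_*-0.468\big).$$
Hence $\|\varphi\|_*<\frac12$.

The characteristic function $\varphi_0$ of the head satisfies $p\|\varphi_0\|_*\le\|\varphi\|_*+1-p$, so $\|\varphi_0\|_*<\frac23$. On the other hand, $\cos u\ge1-u^2/2$ and $\mathbb Et^4=3$ give $\|\varphi_0\|_*^2\ge1-3\operatorname{tr}\operatorname{Cov}(\nu_0)/d$. Therefore $\operatorname{tr}\operatorname{Cov}(\nu_0)>\frac5{27}d>0.18\,d$. $\square$

### A.6 Proof of Proposition 1

Let $\phi$ be a feature map of $e^{\beta c^\top c'}$ on $\mathbb R^d$. Put $\Psi=e^{2\beta Q}\phi(C)$, $m=\int\phi\,d\sigma$ and $\kappa=\kappa_d(\beta)$. Since $\langle\phi(c),m\rangle=\kappa_d(\beta\|c\|)$ and $\|m\|^2=\kappa$,
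$$\mathcal T_\beta=\|\mathbb E\Psi-m\|^2+2\,\mathbb E\big[e^{2\beta Q}\kappa_d(\beta\|C\|)-\kappa\big].$$
Moreover $\kappa_d(\beta\|C\|)\ge e^{-\beta(1-\|C\|)}\kappa\ge e^{-\beta Q}\kappa$. Therefore
$$\mathcal T_\beta\ge\|\mathbb E\Psi-m\|^2+2\beta\kappa\Delta .\tag{7}$$
On aligned laws $\mathcal T_\beta$ equals $\|\int\phi\,dq-m\|^2$, the squared MMD of a characteristic kernel. With (7), this identifies the zero set.

By Lemma 3 of Zhao et al., the population InfoNCE excess is at most $2\beta\Delta+\|\int\phi\,dq-m\|^2/\kappa$. The map $\phi$ is smooth and $\|U-C\|^2=Q$, so $\|\Psi-\frac12(\phi(U)+\phi(V))\|\le c_\beta Q$ for some $c_\beta<\infty$. Hence $\|\int\phi\,dq-m\|\le\|\mathbb E\Psi-m\|+c_\beta\Delta$. Squaring, and using $\Delta^2\le\Delta$ and (7), gives the certificate. $\square$

### A.7 Proof of Theorem 5

**Step 1: relaxation.** Given the labels, all embeddings are independent, so each inner product has conditional mean equal to an entry of $G$. By Jensen's inequality, the objectives are bounded below by the convex functions
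$$\tilde{\mathcal L}_N(G)=\mathbb E\log\Big(1+\sum_ie^{\beta(G_{YY_i}-G_{YY'})}\Big),\qquad\tilde{\mathcal L}_\infty(G)=\mathbb E\log\sum_zp_z\,e^{\beta(G_{Yz}-G_{YY'})},$$
$$\tilde{\mathcal T}(G)=\mathbb E\exp\Big(\frac\beta4(G_{YZ}+G_{YZ'}+G_{Y'Z}+G_{Y'Z'})+\beta(2-G_{YY'}-G_{ZZ'})\Big)-\kappa_d(\beta).$$
Here the $Y_i$ are the labels of the negatives, and $(Z,Z')$ is an independent copy of $(Y,Y')$. For $N=\infty$, apply Jensen's inequality first to $W$ and then to $U$. Equality holds for style-free encoders.

**Step 2: unit diagonal and uniqueness.** Let $S$ be a block and $t>0$. Adding $t\mathbf 1_S\mathbf 1_S^\top$ to $G$ raises no exponent above and lowers some with positive probability, because positive pairs never leave their block. It therefore strictly lowers each function.

Let $G$ be a minimizer on $\mathcal G$. Average it over all permutations of the families and of the labels within each family. By convexity the average $\bar G$ is a minimizer, and its diagonal is constant on each block. By the previous paragraph this diagonal equals $1$. Since $G_{yy}\le1$, the diagonal of $G$ also equals $1$. So Lemma 2 applies.

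Let $E$ be the difference of two minimizers; its diagonal is zero. The functions $\exp$ and $x\mapsto\log(1+\sum_ie^{x_i})$ are strictly convex, and log-sum-exp is strictly convex up to adding a constant to all arguments. The terms with $Y'=Y$ (and $Z'=Z$) therefore force $E=0$. The minimizer is thus unique and equal to $\bar G$.

Let $\rho$ be the common entry between distinct labels of one family. If any off-diagonal entry equals $1$, symmetry forces $\rho=1$. It remains to exclude this case.

**Step 3: InfoNCE.** Suppose $\rho=1$, so that $G_{yz}$ depends only on the blocks of $y$ and $z$. Consider the feasible direction $E=I-G$. The derivative of $\tilde{\mathcal L}_N$, divided by $\beta$, is
$$\mathbb E\sum_i\pi_i\,(E_{YY_i}-E_{YY'}),$$
where $\pi_i$ is the softmax weight of negative $i$. These weights depend only on the blocks. Given the blocks, the mean of $E_{YY_i}-E_{YY'}$ is

- $-(1-\delta)(1-1/k)$ if $Y$ and $Y_i$ lie in the same family;
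- $0$ if both are the head;
- at most $\delta-G_{YY_i}$ otherwise.

Let the anchor's block have mass $v$ and contain $M$ of the negatives. Each of these has $\pi_i\ge1/(N+1)$, and every other negative has $\pi_i\le e^{\beta(G_{YY_i}-1)}/(M+1)$. Since $M$ is binomial,
$$\mathbb E\frac M{N+1}\ge\frac v2,\qquad\mathbb E\frac{N-M}{M+1}\le\frac{1-v}v .$$
For $N=\infty$, the anchor's block has total weight at least $v$, and any other label $z$ has weight at most $p_ze^{\beta(G_{Yz}-1)}/v$. The estimate below therefore covers this case too.

Put $\mu=\max_x(\delta-x)e^{\beta(x-1)}=e^{-(1-\delta)\beta}/(e\beta)$. Summing over tail and head anchors, the derivative divided by $\beta$ is at most
$$(1-p)\Big(-\frac{(1-\delta)w}4+\mu\,\frac{1-w}w\Big)+p\,\mu\,\frac{1-p}p=(1-p)\Big(\frac\mu w-\frac{(1-\delta)w}4\Big).$$
The hypothesis gives $\mu\le(1-\delta)w^2/e^2$. The derivative is thus negative, a contradiction. This proves (i).

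**Step 4: the tilted test.** Again suppose $\rho=1$ and take $E=I-G$. Consider the derivative of $\tilde{\mathcal T}$ divided by $\beta$. Two pairs from the same family contribute $-nw^2e^\beta(1-2\delta)(1-1/k)$ in total. Two head pairs contribute $0$. Pairs from different blocks contribute at most $\max_x(2\delta-x)e^{\beta x}=e^{2\delta\beta}/(e\beta)$ in total. With $u=(1-2\delta)\beta$, the sum is negative whenever $ue^u>2/(enw^2)$. This follows from $u\ge1+2\log(1/w)$, which proves (ii).

**Step 5: size of the separation.** Let $N=\infty$; we may assume $\rho\ge0$. Write $Z_y=\sum_zp_ze^{\beta G_{yz}}$ and $\pi_{z|y}=p_ze^{\beta G_{yz}}/Z_y$. Optimality in the direction $I-G$ gives
$$0\le\sum_{y\ne z}(\omega_{yz}-p_y\pi_{z|y})\,G_{yz}.\tag{8}$$
For a tail label $y$ we have $Z_y\ge we^{\beta\rho}$, hence $\pi_{y|y}\le e^\beta/k$. Nonnegativity of the relative entropy of $\pi_{\cdot|y}$ with respect to $(p_z)$ gives
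$$\sum_z\pi_{z|y}G_{yz}\ge\frac{\log Z_y}\beta\ge\rho-\frac{\log(1/w)}\beta .$$
Also $\sum_{z\ne y}\omega_{yz}G_{yz}\le p_y\delta\rho$. For the head, $Z_0\ge p$ and $-xe^{\beta x}\le1/(e\beta)$, so its row contributes at most $(1-p)/(e\beta)$ to (8). Dividing (8) by $1-p$,
$$(1-\delta)\rho\le\frac{\log(1/w)}\beta+\frac{e^\beta}k+\frac1{e\beta}\le\frac{1+\log(1/w)}\beta .\qquad\square$$
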